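\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}\newcommand{\cM}{\mathcal M}\newcommand{\cS}{\mathcal S}
\newcommand{\ev}{\operatorname{ev}}\newcommand{\re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}\newtheorem{lem}{Lemma}\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}\newtheorem{defi}{Definition}\newtheorem{rem}{Remark}

\begin{document}
\title{\bf Poincar\'e inequalities for systems with constant coefficients --\\ application to the screening of model structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derivative-based screening uses a Poincar\'e inequality to bound the error made in simplifying a model. Inactive inputs, absent interactions and sums of ridge functions are all described by linear systems $P(\partial)g=0$ with constant coefficients. We ask when the $L^2(\mu)$ distance from $f$ to the solutions of such a system is controlled by $P(\partial)f$.

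We give a criterion of Muckenhoupt type that applies to every system and loses no derivative: the best constant is comparable to the supremum, over complex frequencies, of a finite-dimensional algebraic quantity. The lower bound holds for all log-concave densities. The upper bound is proved for a class that contains the Gaussian measures, the log-concave measures of bounded condition number, and the high convolution powers of any log-concave measure. This class excludes sharp truncations.

For truncated laws we prove a second theorem. For every system, finitely many derivatives of $P(\partial)f$ control the distance, with a single constant for all log-concave measures whose support has a given diameter. The constants in both theorems depend on the dimension and are not explicit.
\end{abstract}

\noindent{\small{\bf Keywords:} Poincar\'e inequality, Log-concave measure, Overdetermined system, Fundamental principle, Derivative-based sensitivity measures, Dependent inputs.}

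\section{Introduction}

\subsection{Motivation}
Let $f$ be the output of a numerical code whose input $X\in\R^d$ has law $\mu$. The purpose of screening is to find a simpler function that is close to $f$ in mean square. For independent inputs, the cost of discarding $X_i$ is at most $\E(\partial_if)^2$ times the Poincar\'e constant of $X_i$ \cite{La}. Roustant, Barthe and Iooss \cite{RBI} made this bound effective for the truncated laws used in practice. They also recall that crossed derivatives play the same role for interactions and additive structures \cite{RFIK}.

Each of these simplified models is the solution set of a linear system with constant coefficients, such as $\partial_ig=0$ or $\partial_i\partial_jg=0$. The same is true of polynomial trends and of many linear physical laws. The general question behind derivative-based screening is therefore whether
\begin{equation}\label{eq:main}
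\inf_{P(\partial)g=0}\int|f-g|^2\,d\mu\le C\int|P(\partial)f|^2\,d\mu ,
\end{equation}
and how the best constant depends on $P$ and $\mu$.

The usual techniques do not answer it. Tensorization requires independence, a nonlinear transport destroys constant coefficients, and identities of Bochner type are available only for special operators. Moreover \eqref{eq:main} can be false for every log-concave $\mu$, already for two second order equations in three variables.

\subsection{Aim and plan}
We treat \eqref{eq:main} for arbitrary systems, with no assumption of ellipticity or constant rank. Section~\ref{sec:back} contains the definitions and reviews earlier work.

Section~\ref{sec:crit} gives the criterion (Theorem~\ref{thm:crit}). To each complex frequency we attach a division problem for polynomials of bounded degree, scaled by the covariance of an exponential tilt of $\mu$. The worst of these problems bounds the best constant from below for every log-concave density. It also bounds it from above when $\mu$ is \emph{regular}, in a sense that covers the three families listed in the abstract. In particular, \eqref{eq:main} holds for one log-concave measure of bounded condition number if and only if it holds for the standard Gaussian measure.

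Section~\ref{sec:unif} deals with log-concave measures that are supported in a set of given diameter, or are more log-concave than a given Gaussian. We prove that every system satisfies \eqref{eq:main} uniformly over this class, once finitely many derivatives of its equations are added to it (Theorem~\ref{thm:unif}). The inputs may be arbitrarily close to collinear. An example shows that exponentially many derivatives can be necessary.

Section~\ref{sec:app} returns to screening with dependent inputs. Three technical proofs are given in the Appendix.

We do not know whether the upper bound of Theorem~\ref{thm:crit} holds without regularity, for instance for the uniform measure on a cube.

\section{Background}\label{sec:back}

\subsection{Definitions}
Let $R=\C[z_1,\dots,z_d]$. For a vector $u$ of polynomials, $|u|$ is the Euclidean norm of its coefficients. For a submodule $M\subset R^k$, we write $M_{\le n}$ for its elements of degree at most $n$, and $\cM$ for the sheaf of holomorphic maps that it generates. The product $u\cdot v$ is bilinear, $B$ is the unit ball of $\C^d$, and $\lambda$ is Lebesgue measure on $\C^d$.

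A \emph{system} of \emph{format} $\tau=(d,k,l,D)$ is an $l\times k$ matrix $P$ with entries in $R$ of degree at most $D$. Its rows generate the module $M(P)=P^{T}R^l\subset R^k$.

Throughout, $\mu$ is a probability measure with a log-concave density $\rho$, the set $\Omega$ is the interior of its support, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Put
$$\Lambda(a)=\log\int e^{a\cdot x}d\mu,\qquad \cA=\{\Lambda<\infty\},\qquad d\mu_a=e^{a\cdot x-\Lambda(a)}d\mu .$$
The tilt $\mu_a$ has density $\rho_a$, mean $y_a=\nabla\Lambda(a)$ and covariance $\Sigma_a=\nabla^2\Lambda(a)$. To a frequency $\zeta\in\C^d$ we always associate $a=2\re\zeta$, and we set
$$U=\{\zeta:\ a\in\cA\},\qquad \varphi(\zeta)=\Lambda(a).$$
The complex Hessian of $\varphi$ is $\Sigma_a$.

\begin{defi}
Let $\cS$ be the space of $g\in L^2(\mu;\C^k)$ such that $P(\partial)g=0$ in the sense of distributions on $\Omega$. The \emph{Poincar\'e constant} $C(P,\mu)\in[0,\infty]$ is the least $C$ such that
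$$\inf_{g\in\cS}\|f-g\|_\mu^2\le C\,\|P(\partial)f\|_\mu^2\qquad\text{for all }f\in C_c^\infty(\R^d;\C^k).$$
\end{defi}

There is no boundary condition on $\partial\Omega$. By a cut-off argument, all our inequalities extend to smooth $f$ whose derivatives, up to the order involved, belong to $L^2(\mu)$. Multiplying $\rho$ by a function $e^{\psi}$ changes their constants by a factor at most $e^{\sup\psi-\inf\psi}$. We denote by $\cS_0\subset\cS$ the span of the solutions $q(x)e^{\zeta\cdot x}$ with $q$ polynomial and $\zeta\in U$.

\subsection{Earlier results}
For the gradient, the constant on the line is known up to a numerical factor by Muckenhoupt's criterion \cite{Mu}. In higher dimension it is bounded by the diameter of a convex domain \cite{PW} or by curvature \cite{BL}. The recent proofs of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL,BK} determine it up to a universal factor. Our results add nothing in this case.

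Other operators have been treated family by family. The exterior derivative on convex domains is studied in \cite{GS,Li}, the operator $\bar\partial$ in \cite{H2}, and operators of Korn type in \cite{Sm}. For one equation in one unknown, the inequalities of H\"ormander \cite{H1} and Tr\`eves \cite{Tr} cover bounded domains and Gaussian weights. Crossed derivatives appear in \cite{RFIK} for independent inputs, and in \cite{BMMZ} for conditional mutual information.

For general systems, the closest result is the fundamental principle of Ehrenpreis, Malgrange and Palamodov \cite{Eh,Pa}. It rests on a division theorem for entire functions \cite[Section 7.6]{H2}, which loses a power of the frequency and hence a number of derivatives. It therefore does not decide \eqref{eq:main}. Division with sharper bounds is known in special situations, see \cite{Sk,Sh}.

We follow the cohomological scheme of \cite{H2}. The new point is to renormalize the generators of each module at each frequency. The polynomial loss then becomes a bounded curvature, which the weight absorbs.

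\subsection{Tools}
We use the following standard facts.
\begin{itemize}
\item[(F1)] The set $\cA$ is open and convex, $\Lambda$ tends to infinity at its boundary points, and $a\mapsto y_a$ maps $\cA$ onto $\Omega$.
\item[(F2)] If $\mu$ is centered with covariance $I$, then $\rho(x)\le C_de^{-c_d|x|}$ everywhere and $\rho(x)\ge c_d$ for $|x|\le c_d$ \cite{LV}.
\item[(F3)] The following degrees are bounded in terms of the format of $P$ \cite{He,Du}: those of generators of $\ker P^T\subset R^l$, and those of a Gr\"obner basis of $M(P)$ for a graded order. So each format allows only finitely many functions $j\mapsto\dim M(P)_{\le j}$. Also, each $u\in M(P)_{\le n}$ equals $P^Tw$ for some $w$ of degree bounded in terms of $\tau$ and $n$.
\item[(F4)] The holomorphic relations between vectors of polynomials are locally generated by the polynomial relations. On a ball, every section of $\cM$ is a holomorphic combination of generators of $M$ (Cartan's Theorem B), hence a locally uniform limit of elements of $M$ \cite{H2}.
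\end{itemize}

For $h\in L^2(\mu;\C^k)$, the transform $\hat h(z)=\int e^{z\cdot x}h\,d\mu$ is holomorphic on $U$, and
\begin{equation}\label{eq:CS}
|\hat h|\le\|h\|_\mu\,e^{\varphi/2}.
\end{equation}
We write $h\perp\cS_0$ when $\int g\cdot h\,d\mu=0$ for all $g\in\cS_0$. Then
\begin{equation}\label{eq:dual}
\inf_{g\in\cS_0}\|f-g\|_\mu=\sup\Big\{\Big|\int f\cdot h\,d\mu\Big|:\ h\perp\cS_0,\ \|h\|_\mu\le1\Big\}.
\end{equation}

\begin{lem}\label{lem:section}
If $h\perp\cS_0$, then $\hat h$ is a section of $\cM(P)$ over $U$.
\end{lem}
\begin{proof}
Let $\mathfrak m$ be the maximal ideal of germs at $\zeta\in U$. A linear form on germs that vanishes on $\mathfrak m^j$ can be written $F\mapsto(q(\partial)\cdot F)(\zeta)$, with $q$ a vector of polynomials. Put $g=q(x)e^{\zeta\cdot x}$. The value of the form at $u\in R^k$ is $(u(\partial)\cdot g)(0)$.

If the form vanishes on $M(P)$, all derivatives of $P(\partial)g$ vanish at $0$, so $g\in\cS_0$. Its value at $\hat h$ is then $\int g\cdot h\,d\mu=0$. Hence the germ of $\hat h$ belongs to $\cM(P)_\zeta$ modulo $\mathfrak m^j$, for every $j$. Krull's intersection theorem concludes the proof.
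\end{proof}

\section{A general criterion}\label{sec:crit}

\subsection{Statement}
The next definition involves two integers $n\le N$, which will depend only on the format.

\begin{defi}
The \emph{local constant} $K(Q)$ of a system $Q$ is the least $K$ with the following property. For every $u\in M(Q)_{\le n}$ there are $c\in R$ and $w\in R^l$, of degree at most $N$, such that
$$c\,u=Q^Tw,\qquad c(0)=1,\qquad |c|\le N,\qquad |w|\le K|u| .$$
\end{defi}

Thus $K(Q)$ measures the cost of deriving, near the origin, the consequences of the equations $Q$ from these equations. It is given by a finite-dimensional problem in which no measure appears.

\begin{defi}
Let $s,\kappa\ge1$. The measure $\mu$ is \emph{$(s,\kappa)$-regular} if there is a continuous family $\Gamma_a$, $a\in\cA$, of positive definite matrices such that $s\Gamma_a\le\Sigma_a\le\kappa s\Gamma_a$ and
\begin{equation}\label{eq:slow}
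|\Gamma_a^{1/2}(b-a)|<2\quad\Longrightarrow\quad b\in\cA\ \text{ and }\ \tfrac14\Gamma_a\le\Gamma_b\le4\Gamma_a .
\end{equation}
\end{defi}

\begin{prop}\label{prop:examples}
(a) Let $\rho=e^{-V}$ with $V\in C^2(\R^d)$ and $\Sigma^{-1}\le\nabla^2V\le\kappa\Sigma^{-1}$, for a fixed positive definite $\Sigma$. Then $\mu$ is $(s,\kappa)$-regular for every $s$.

(b) If $\nu$ has a log-concave density and $j\ge16s$, then the convolution power $\nu^{*j}$ is $(s,1)$-regular.
\end{prop}
\begin{proof}
(a) The Brascamp--Lieb and Cram\'er--Rao inequalities give $\Sigma/\kappa\le\Sigma_a\le\Sigma$. Take $\Gamma_a=\Sigma/(\kappa s)$.

(b) The log-Laplace transform of $\nu$ is self-concordant \cite{BE}. Let $\Sigma^\nu_a$ be its Hessian. If $t=|(\Sigma_a^\nu)^{1/2}(b-a)|<1$, it follows that $b\in\cA$ and $(1-t)^2\Sigma^\nu_a\le\Sigma^\nu_b\le(1-t)^{-2}\Sigma^\nu_a$. Take $\Gamma_a=(j/s)\Sigma^\nu_a$.
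\end{proof}

Regularity is invariant under invertible affine maps. By (b), every convex body is therefore the support of a regular measure.

\begin{thm}\label{thm:crit}
For every format $\tau$ there are $n$, $N$, $s$ and $c_\tau>0$ such that the following holds for all systems $P$ of format $\tau$. Put
$$P_\zeta(z)=P\big(\zeta+\Sigma_a^{-1/2}z\big),\qquad K(P,\mu)=\sup_{\zeta\in U}K(P_\zeta).$$
\begin{itemize}
\item[(i)] For every log-concave density, $C(P,\mu)\ge c_\tau K(P,\mu)^2$.
\item[(ii)] If $\mu$ is $(s,\kappa)$-regular, then $C(P,\mu)\le C_{\tau,\kappa}K(P,\mu)^2$. This remains true when $\cS$ is replaced by $\cS_0$.
\end{itemize}
\end{thm}

For a nonzero scalar $Q$ one has $K(Q)\asymp1/|Q|$, because the norm is multiplicative up to constants on polynomials of bounded degree. The criterion then involves H\"ormander's function $\sum_\alpha|Q^{(\alpha)}(0)|^2$. For $d/dx$ and a regular measure on the line, it reads $C(P,\mu)\asymp\sup_a(a^2+\Sigma_a^{-1})^{-1}$.

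\subsection{Division with bounds}
If $G$ is a holomorphic map whose values are vectors of polynomials, we denote by $(\ev G)(z)$ the value of $G(z)$ at the point $z$. The following local statement is uniform over all modules of a given format. It is proved in the Appendix.

\begin{lem}\label{lem:local}
Given $d,k,D$, there is an integer $n\ge D$ with the following property. Let $M\subset R^k$ be generated in degree at most $D$, and let $F$ be a section of $\cM$ over $B$ with $|F|\le1$. Then $F=\ev G$ on $n^{-1}B$, for a holomorphic map $G:n^{-1}B\to M_{\le n}$ with $|G|\le n$.
\end{lem}

This fixes the integer $n$ in the definition of $K$.

To pass from local to global we work in the following setting. Let $U\subset\C^d$ be open and convex. Suppose that each $\zeta\in U$ carries an affine chart $T_\zeta z=\zeta+L_\zeta z$, and define the \emph{cells} $B(\zeta,r)=T_\zeta(rB)$. We assume that $B(\zeta,1)\subset U$ and that
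$$\|L_\zeta^{-1}L_\eta\|\le2,\qquad\|L_\eta^{-1}L_\zeta\|\le2\qquad\text{for }\eta\in B(\zeta,1).$$
Let $\varphi$ be a smooth weight such that the second derivatives of all the functions $\varphi\circ T_\zeta$ are bounded by $H$ on $B$. On each cell there is then a holomorphic affine function $\chi$ such that $|\varphi-2\re\chi|\le C_dH$. Multiplication by $e^{-\chi}$ preserves $\cM$, so the weight can be ignored in local estimates. We consider two situations.
\begin{itemize}
\item[(S)] \emph{Strong positivity.} The complex Hessian of each $\varphi\circ T_\zeta$ at $0$ is at least $sI$.
\item[(T)] \emph{Tempered case.} $U=\C^d$, $L_\zeta=I$, and $\varphi$ is plurisubharmonic.
\end{itemize}
In case (T), an estimate $\|b\|\lesssim\|c\|$ is understood to hold with $\varphi$ replaced on the left by $\varphi+m\log(1+|z|^2)$. The new weight is again of type (T), so such estimates can be composed. In case (S) there is no loss.

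A \emph{normed module of size $\beta$} consists of a space $E$ of dimension at most $\beta$, a submodule $M\subset E\otimes R$ generated in degree at most $\beta$, and a measurable family of Hermitian norms $|\cdot|_\zeta$ on $E$. We require $|\cdot|_\eta$ and $|\cdot|_\zeta$ to be within a factor $\beta$ of each other when $\eta\in B(\zeta,1)$. In case (T) we also require $|\cdot|_\zeta$ and $|\cdot|_0$ to be within a factor $\beta(1+|\zeta|)^\beta$.

For $0<r\le1$, an \emph{$r$-cover} consists of the cells $B_i=B(\zeta_i,r)$, where $(\zeta_i)$ is a maximal family such that the cells $B(\zeta_i,r/10)$ are disjoint. By maximality, the cells $B(\zeta_i,r/2)$ cover $U$. By comparison of volumes, no point lies in more than $p_0=60^{2d}$ of the $B_i$.

If $r'\le r/4$, an $r'$-cover $(B'_j)$ refines an $r$-cover: choose $i(j)$ with $\zeta'_j\in B(\zeta_{i(j)},r/2)$. For an alternating \v Cech cochain $c=(c_I)$ we put
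$$\|c\|^2=\sum_I\int_{B_I}|c_I(z)|_z^2\,e^{-\varphi}d\lambda,\qquad B_I=\bigcap_{i\in I}B_i .$$
The coboundary $\delta$ and the refinement maps are bounded for this norm.

\begin{prop}\label{prop:vanish}
There is $s_0(d,\beta)$ such that the following holds in case (S) with $s\ge s_0$, and in case (T). Let $M$ be a normed module of size $\beta$, and let $c$ be a $p$-cocycle of $\cM$ on an $r$-cover, with $p\ge1$ and $\|c\|<\infty$. Then, after refinement to an $r'$-cover, $c=\delta b$ for a cochain $b$ of $\cM$ with $\|b\|\lesssim\|c\|$. The constant and $r'$ depend only on $d,\beta,r,H$. The exponent $m$ depends only on $d,\beta$.
\end{prop}

\begin{proof}
For the free module $E\otimes R$, the statement follows from the $L^2$ estimate for $\bar\partial$. See the Appendix.

\emph{Moving generators.} In general, take $n=n(d,\beta)$ from Lemma~\ref{lem:local} and let $E'=M_{\le n}$. For $u\in E'$, define $|u|_\zeta$ as the Euclidean norm of the coefficients of $u\circ T_\zeta$, each measured in $(E,|\cdot|_\zeta)$. Let $M'\subset E'\otimes R$ be the kernel of $\ev$.

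Then $M'$ is a normed module of size $\beta'=\beta'(d,\beta)$. Indeed, the degrees of its generators are bounded by (F3), and a bounded affine change of chart acts boundedly on polynomials of degree at most $n$. In case (T), translation by $\zeta$ acts with norm $O((1+|\zeta|)^n)$. Notice that $\beta'$ depends neither on $r$ nor on $H$.

Evaluation is a contraction: $|\ev G(z)|_z\le|G(z)|_z$. Conversely, let $F$ be a section of $\cM$ over $B(\zeta,t)$, with $t\le1$. Apply Lemma~\ref{lem:local} to $e^{-\chi}F$, in the chart $z\mapsto T_\zeta(tz/2)$ and in a basis of $E$ that is orthonormal at $\zeta$. With the mean value inequality, this gives $F=\ev G$ on $B(\zeta,t/(2n))$, where
\begin{equation}\label{eq:lift}
\int_{B(\zeta,t/(2n))}|G|_z^2\,e^{-\varphi}d\lambda\le C(d,\beta,t,H)\int_{B(\zeta,t)}|F|_z^2\,e^{-\varphi}d\lambda .
\end{equation}

\emph{Descending induction on $p$.} For $p\ge p_0$ all alternating cochains vanish. Suppose the result known in degree $p+1$, for all sizes. Refine $c$ to an $r_1$-cover, with $r_1=r/(40n)$. If $B'_{j_0}\cap\dots\cap B'_{j_p}$ is nonempty, then $B(\zeta'_{j_0},r/8)$ is contained in $B_{i(j_0)}\cap\dots\cap B_{i(j_p)}$. These enlarged cells have bounded overlap. So \eqref{eq:lift} gives an alternating $E'$-valued cochain $G$ with $\ev G=c$ and $\|G\|\lesssim\|c\|$.

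Since $\ev\delta G=0$, (F4) shows that $\delta G$ is a $(p+1)$-cocycle of $\cM'$. By induction, after refinement, $\delta G=\delta G'$ for a cochain $G'$ of $\cM'$ with $\|G'\|\lesssim\|c\|$. Now $G-G'$ is a cocycle of the free module $E'\otimes R$. Hence it equals $\delta G''$, with $\|G''\|\lesssim\|c\|$. Take $b=\ev G''$.

At most $p_0$ successive sizes $\beta',\beta'',\dots$ occur. Therefore $s_0$ and $m$ depend only on $d$ and $\beta$.
\end{proof}

For maps with values in $\C^k$ or $\C^l$ we now use the norm
$$\|F\|^2=\int_U|F(\zeta)|^2e^{-\varphi(\zeta)}|\det L_\zeta|^{-2}d\lambda(\zeta) .$$

\begin{prop}\label{prop:div}
Let $F$ be a section of $\cM(P)$ over $U$ with $\|F\|<\infty$.

(a) Assume (S) with $s\ge s_0(\tau)$. Let $L'_\zeta$ be matrices such that $L_\zeta^{-1}L'_\zeta$ and its inverse have norm at most $H$, and suppose that $K(P(\zeta+L'_\zeta\,\cdot))\le K$ for all $\zeta$. Then $F=P^TG$, with $G$ holomorphic and $\|G\|\le C_{\tau,H}K\|F\|$.

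(b) Assume (T). Then $F=P^TG$, with $G$ entire and $\|G\|\lesssim\|F\|$. The constant depends only on $P$ and $H$, and the exponent $m$ only on $\tau$.
\end{prop}
\begin{proof}
(a) Fix $\zeta$, and work in the chart $\zeta+L'_\zeta z$, where $P$ becomes a system $Q$. Let $(u_j)$ be an orthonormal basis of $M(Q)_{\le n}$. On a ball of fixed radius, Lemma~\ref{lem:local} gives $F=\sum_jg_ju_j$, with the $g_j$ bounded as in \eqref{eq:lift}. By the definition of $K$, we have $u_j=Q^T(w_j/c_j)$ with $|w_j|\le K$, and $|c_j(z)|\ge1/2$ on a smaller ball of fixed radius.

So for some $r=r(\tau,H)$ there is a $0$-cochain $(G_i)$ on an $r$-cover, with $P^TG_i=F$ and norm at most $CK\|F\|$. Its coboundary is a cocycle of the sheaf generated by $\ker P^T$. By (F3), this is a normed module of size bounded in terms of $\tau$. Proposition~\ref{prop:vanish} writes the cocycle as $\delta b$ after refinement. The maps $G_i-b_i$ agree on overlaps and define $G$.

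(b) By (F3), fix a linear map $u\mapsto w(u)$ on $M(P)_{\le n}$ such that $u=P^Tw(u)$ and $\deg w(u)\le C_\tau$. Together with Lemma~\ref{lem:local}, it provides local solutions $G_i$ with a polynomial loss. We glue them as in (a).
\end{proof}

Part (b) is essentially the division theorem of \cite{H2}. We included it because we need weights with bounded Hessian, and uniformity with respect to the weight.

\subsection{Proof of the criterion}

\begin{proof}[Proof of Theorem~\ref{thm:crit}(i)]
Fix $\zeta\in U$. Substitute $f(x)=e^{\zeta\cdot x}\tilde f(x')$, where $x=y_a+\Sigma_a^{1/2}x'$. This shows that $C(P,\mu)=C(P_\zeta,\tilde\mu)$, where $\tilde\mu$ is an affine image of $\mu_a$ that is centered with covariance $I$. It therefore suffices to prove that $K(Q)\le C_\tau t$ whenever $\mu$ is centered with covariance $I$ and $C(Q,\mu)<t^2$.

Fix a smooth function $\psi$ of integral $1$, supported in the interior of the ball of (F2). Let $u\in M(Q)_{\le n}$ with $|u|=1$, and put $h=u(-\partial)\psi/\rho$. Then $\|h\|_\mu\le C_\tau$. Since $u\in M(Q)$ and $\psi$ has compact support in $\Omega$, we have $\int g\cdot h\,d\mu=0$ for all $g\in\cS$. Hence
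$$\Big|\int f\cdot h\,d\mu\Big|\le C_\tau t\,\|Q(\partial)f\|_\mu .$$
By the Hahn--Banach theorem there is $q$, with $\|q\|_\mu\le C_\tau$, such that $\int f\cdot h\,d\mu=t\int Q(\partial)f\cdot q\,d\mu$. Taking exponentials for $f$, we obtain
$$c_0(z)\,u(z)=t\,Q^T(z)\,\hat q(z)\quad\text{on }U,\qquad c_0(z)=\int e^{z\cdot x}\psi(x)\,dx .$$
By \eqref{eq:CS} and (F2), the pair $(c_0,\hat q)$ is bounded by $C_\tau$ on a ball whose radius depends only on $d$.

Consider the module $\{(c,w)\in R^{1+l}:cu=tQ^Tw\}$. By (F3) it is generated in degree bounded in terms of $\tau$, and by (F4) the pair $(c_0,\hat q)$ is a section of its sheaf. Apply Lemma~\ref{lem:local} after a fixed dilation, and take the value of $G$ at the origin. We obtain an element $(c,w)$ of this module, of degree and norm at most $N_0(\tau)$, with $c(0)=c_0(0)=1$. We now fix $N=\max(n,\lceil N_0\rceil)$. Then $K(Q)\le Nt$.
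\end{proof}

The upper bound needs an exact Paley--Wiener description of $L^2(\mu)$. For descriptions of this kind in one variable, see \cite{LY}. The next lemma is proved in the Appendix.

\begin{lem}\label{lem:weight}
Let $\mu$ be $(s,\kappa)$-regular with $s\ge2d$, and put
$$W(x)=\int_{\cA}e^{a\cdot x-\Lambda(a)}\det\Gamma_a\,da .$$
Then $\rho W\asymp1$ on $\Omega$, with constants depending only on $d,s,\kappa$, and $W=\infty$ outside $\overline\Omega$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:crit}(ii)]
Take $s=\max(s_0(\tau),2d)$, and assume that $K=K(P,\mu)$ is finite. By \eqref{eq:slow}, the matrices $L_\zeta=\Gamma_a^{-1/2}$ and the weight $\varphi(\zeta)=\Lambda(a)$ satisfy (S), with $H=H(\tau,\kappa)$. We take $L'_\zeta=\Sigma_a^{-1/2}$.

If $F(z)=\int e^{z\cdot x}v(x)\,dx$, Plancherel's theorem in the variable $\operatorname{Im}z$ gives
\begin{equation}\label{eq:planch}
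\|F\|^2=\pi^d\int|v|^2\,W\,dx .
\end{equation}
Conversely, every holomorphic $F$ with $\|F\|<\infty$ has this form. Indeed, by the mean value inequality, its $L^2$ norms on the planes $\re z=\text{const}$ are locally bounded. So the Paley--Wiener theorem for tubes \cite[Chapter III]{SW} applies.

Let $h\perp\cS_0$ with $\|h\|_\mu\le1$. By \eqref{eq:planch} and Lemma~\ref{lem:weight}, $\|\hat h\|\lesssim1$. By Lemma~\ref{lem:section} and Proposition~\ref{prop:div}(a), $\hat h=P^TG$ with $\|G\|\lesssim K$. Using \eqref{eq:planch} and Lemma~\ref{lem:weight} again, we get $G=\hat q$ with $\|q\|_\mu\lesssim K$. Thus $h\rho=P^T(-\partial)(q\rho)$ as distributions on $\R^d$, and
$$\Big|\int f\cdot h\,d\mu\Big|=\Big|\int P(\partial)f\cdot q\,d\mu\Big|\lesssim K\,\|P(\partial)f\|_\mu .$$
The result follows from \eqref{eq:dual}.
\end{proof}

\begin{rem}\label{rem:flex}
The matrices $L'_\zeta$ only need to be comparable to $L_\zeta$. So (ii) remains true if $\Sigma_a$ is replaced, in the definition of $P_\zeta$, by any positive definite matrix within a factor $\kappa'$ of it. The constant then also depends on $\kappa'$.
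\end{rem}

\subsection{Comparison with Gaussian measures}
Let $\gamma_\Sigma$ be the centered Gaussian measure with covariance $\Sigma$. The next result replaces the transport principle. In part (b), the ratio of the two densities need not be bounded.

\begin{cor}\label{cor:gauss}
(a) If $\mu$ is $(s,\kappa)$-regular, with $s$ as in Theorem~\ref{thm:crit}, then
$$C(P,\mu)\le C_{\tau,\kappa}\sup_{a\in\cA}C(P,\gamma_{\Sigma_a}).$$

(b) If $\rho=e^{-V}$ with $V\in C^2(\R^d)$ and $\kappa^{-1}\Sigma^{-1}\le\nabla^2V\le\kappa\Sigma^{-1}$, then $C(P,\mu)$ and $C(P,\gamma_\Sigma)$ are within a factor $C_{\tau,\kappa}$ of each other.

(c) Up to a factor depending only on $\tau$, the constant $C(P,\gamma_\Sigma)$ is a semialgebraic function of $(P,\Sigma)$ with values in $[0,\infty]$. Its finiteness does not depend on $\Sigma$.
\end{cor}
\begin{proof}
All tilts of $\gamma_\Sigma$ have covariance $\Sigma$. For (a), apply (ii) to $\mu$ and (i) to each $\gamma_{\Sigma_a}$.

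In (b) both measures are regular, both have $U=\C^d$, and $\Sigma_a$ is within a factor $\kappa$ of $\Sigma$. Apply Remark~\ref{rem:flex} to either measure and (i) to the other.

For (c), membership in $M(Q)_{\le n}$ is a semialgebraic condition by (F3). So $\sup_\zeta K(P(\zeta+\Sigma^{-1/2}\,\cdot))$ is semialgebraic, by the Tarski--Seidenberg theorem. The last claim follows from (b).
\end{proof}

In particular, let $P\ne0$ have a finite Gaussian constant, and let $\Sigma(\varepsilon)$ be a semialgebraic path of covariance matrices. Then $C(P,\gamma_{\Sigma(\varepsilon)})\asymp\varepsilon^{\theta}$ as $\varepsilon\to0$, for a rational exponent $\theta$.

\section{Uniform inequalities for truncated distributions}\label{sec:unif}

\subsection{General result}
We now assume that
\begin{equation}\label{eq:tilt}
\cA=\R^d\quad\text{and}\quad\Sigma_a\le I\ \text{ for all }a .
\end{equation}
This holds if the support of $\mu$ has diameter at most $2$. By \cite{BL}, it also holds if $\rho(x)e^{|x|^2/2}$ is log-concave, for instance for a Gaussian measure of covariance at most $I$ truncated to a convex set. The next theorem extends the Payne--Weinberger and Brascamp--Lieb bounds, up to constants and added derivatives, to all systems.

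\begin{thm}\label{thm:unif}
For every format $\tau$ there is an integer $m$, and for every system $P$ of that format there is a finite constant $C_P$, with the following property. For every log-concave density satisfying \eqref{eq:tilt} and every $f\in C_c^\infty(\R^d;\C^k)$,
\begin{equation}\label{eq:unif}
\inf_{g\in\cS_0}\int|f-g|^2\,d\mu\le C_P\sum_{|\alpha|\le m}\int|\partial^\alpha P(\partial)f|^2\,d\mu .
\end{equation}
\end{thm}

\begin{proof}
All implied constants depend only on $P$. Let $h\perp\cS_0$ with $\|h\|_\mu\le1$. By \eqref{eq:tilt}, the weight $\varphi+(d+1)\log(1+|z|^2)$ is of type (T), with $H=H(d)$. By \eqref{eq:CS}, $\hat h$ has bounded norm for this weight. Lemma~\ref{lem:section}, Proposition~\ref{prop:div}(b) and the mean value inequality give
$$\hat h=P^TG,\qquad|G(z)|\lesssim(1+|z|)^{m_0}e^{\varphi(z)/2},\qquad m_0=m_0(\tau).$$
Write $y(z)=y_{2\re z}$. The convexity of $\Lambda$ gives
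\begin{equation}\label{eq:conv}
e^{\varphi(z)/2}\,\big|e^{y(z)\cdot(w-z)}\big|\le e^{\varphi(w)/2}\qquad(z,w\in\C^d).
\end{equation}

Fix an integer $p>m_0+4d$. We use the weighted Cauchy--Fantappi\`e formula of Berndtsson and Andersson \cite{BA,Be}, which was applied to the fundamental principle in \cite{BP}. It reads
\begin{equation}\label{eq:BA}
G(w)=\sum_{j=0}^d\int_{\C^d}G(z)\,e^{y(z)\cdot(w-z)}\Big(\frac{1+\bar z\cdot w}{1+|z|^2}\Big)^{p-j}\omega_j(z)\,d\lambda(z).
\end{equation}
Here $\omega_j$ is a constant, depending on $p,j,d$, times the coefficient of $t^j$ in the determinant of the complex Hessian of $\varphi+t\log(1+|z|^2)$. It is bounded, by \eqref{eq:tilt}. The formula on a ball of radius $r$ has a boundary term, which is $O(r^{m_0+3d-p})$ by \eqref{eq:conv} and disappears in the limit.

Write $f=\int e^{i\xi\cdot x}v(\xi)\,d\xi$, with $v$ in the Schwartz class, and put $\Phi=P(\partial)f$. Then
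$$\int f\cdot h\,d\mu=\int\big(P(i\xi)v(\xi)\big)\cdot G(i\xi)\,d\xi .$$
Insert \eqref{eq:BA} with $w=i\xi$. By \eqref{eq:conv}, we may integrate first in $\xi$. We obtain
\begin{equation}\label{eq:rep}
\int f\cdot h\,d\mu=\sum_{j=0}^d\int_{\C^d}e^{-z\cdot y(z)}\,G(z)\cdot\Big[\Big(\frac{1+\bar z\cdot\partial}{1+|z|^2}\Big)^{p-j}\Phi\Big](y(z))\;\omega_j\,d\lambda .
\end{equation}
This formula evaluates derivatives of $\Phi$ only at the means of the tilts.

At such a point, for any smooth $\psi$,
$$|\psi(y_a)|^2\le C_d\sum_{|\alpha|\le d}\int|\partial^\alpha\psi|^2\,d\mu_a .$$
To see this, write $x=y_a+\Sigma_a^{1/2}x'$ and use the Sobolev inequality on the ball of (F2). Since $\Sigma_a\le I$, the derivatives in $x'$ are controlled by those in $x$. No lower bound on $\Sigma_a$ is needed.

Take $a=2\re z$ and $\psi=e^{-z\cdot x}\partial^\gamma\Phi$, with $|\gamma|\le p$. This gives
$$e^{\varphi(z)/2}\,\big|e^{-z\cdot y(z)}\,\partial^\gamma\Phi(y(z))\big|\lesssim(1+|z|)^d\sum_{|\alpha|\le p+d}\|\partial^\alpha\Phi\|_\mu .$$
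The integrand in \eqref{eq:rep} is therefore at most a constant times $(1+|z|)^{m_0+2d-p}$ times the last sum. This is integrable on $\C^d$. By \eqref{eq:dual}, inequality \eqref{eq:unif} holds with $m=p+d$.
\end{proof}

\subsection{The added derivatives are necessary}
There are two different obstructions. The first comes from collinearity. Let $P$ be the symmetric gradient in the plane, let $\mu$ be Gaussian with covariance $\operatorname{diag}(1,\varepsilon^2)$, and let $f=(-2x_1x_2,\,x_1^2)$. Then $\|P(\partial)f\|_\mu=O(\varepsilon)$, while the distance from $f$ to the rigid motions stays bounded below. This is the classical bending of a thin plate. The inequality with $m=0$ is thus not uniform.

The second comes from high frequencies. We borrow an example from the effective Nullstellensatz \cite{Ko}.

\begin{prop}
Let $j\ge2$. In the variables $z_0,\dots,z_j$, let $P$ consist of the polynomials $z_1^2$ and $z_i^2-z_0z_{i-1}$, $2\le i\le j$. If \eqref{eq:unif} holds for one log-concave density, even with $\cS$ in place of $\cS_0$, then $m\ge2^j-2$.
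\end{prop}
\begin{proof}
Modulo the last $j-1$ polynomials, $z_j^{2^j}\equiv z_0^{2^j-2}z_1^2$. So every solution satisfies $\partial_j^{2^j}g=0$.

Let $t\ge1$ and $f=e^{\mathrm i\xi\cdot x}$, where $\xi_0=t$ and $\xi_{j-i}=t^{1-2^i}$ for $0\le i<j$. Then $f$ satisfies the last $j-1$ equations, and $|\partial_1^2f|=t^{2-2^j}$. The right side of \eqref{eq:unif} is thus $O(t^{2(m+2-2^j)})$.

Fix $\psi\in C_c^\infty(\Omega)$ of integral $1$, and let $h=\partial_j^{2^j}(\bar f\psi)/\rho$. It annihilates $\cS$. Since $\xi_j=1$, its norm is independent of $t$ and $|\int fh\,d\mu|=1$. So the left side of \eqref{eq:unif} stays bounded below as $t\to\infty$.
\end{proof}

\section{Applications}\label{sec:app}
Let $\pi_1,\dots,\pi_p$ be orthogonal projections of $\R^d$. Consider the error made in replacing $f$ by a sum of ridge functions,
$$\mathcal E(f)=\inf_{g_1,\dots,g_p}\E\Big|f(X)-\sum_jg_j(\pi_jX)\Big|^2 .$$
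Let $I_j\subset R$ be the ideal generated by the linear forms $v\cdot z$ with $v\in\ker\pi_j$, and let $I=\bigcap_jI_j$.

If the entries of $P$ generate $I$, then every element of $\cS_0$ is such a sum. Indeed, as in Lemma~\ref{lem:section}, a solution $q(x)e^{\zeta\cdot x}$ corresponds to a linear form on $R/I$ that vanishes on a power of the maximal ideal of $\zeta$. The module $R/I$ embeds in $\bigoplus_jR/I_j$. By the Artin--Rees lemma, the form extends to a form on this direct sum that vanishes on a possibly higher power. The solution is therefore a sum of solutions for the ideals $I_j$, and these are functions of $\pi_jx$. So both theorems give bounds on $\mathcal E(f)$.

\subsection{Interactions between dependent inputs}
Let $\Delta$ be a nonempty family of subsets of $\{1,\dots,d\}$, closed under taking subsets, and let the $\pi_j$ be the coordinate projections on its members. Then $I$ is generated by the monomials $\prod_{i\in J}z_i$, where $J$ runs over the family $\mathcal J$ of minimal sets outside $\Delta$. The corresponding crossed sensitivity measures are $\nu_J=\E|\partial_Jf(X)|^2$, with $\partial_J=\prod_{i\in J}\partial_i$.

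\begin{cor}
Let $\mu$ be $(s,\kappa)$-regular, with $s=s(d)$ large enough. Suppose that under every tilt $\mu_a$, the variance of $X_i$ is at most $\sigma_i^2$ and the correlation matrix is at least $\delta I$, with $\delta>0$. Then for every $\Delta$,
$$\mathcal E(f)\le C(d,\kappa,\delta)\sum_{J\in\mathcal J}\Big(\prod_{i\in J}\sigma_i^2\Big)\nu_J .$$
\end{cor}
\begin{proof}
Let $P$ have the entries $\prod_{i\in J}\sigma_iz_i$, $J\in\mathcal J$. For independent Gaussian inputs with variances at most $\sigma_i^2$, the Poincar\'e constant of $P$ is at most $1$. Indeed, each discarded term of the Hoeffding decomposition is indexed by a superset of some $J\in\mathcal J$. The terms indexed by the supersets of $J$ have total variance at most $\nu_J\prod_{i\in J}\sigma_i^2$ \cite{RFIK}.

Each $\Sigma_a$ lies between $\delta$ and $d$ times its diagonal part. So Corollary~\ref{cor:gauss}(b) bounds $C(P,\gamma_{\Sigma_a})$ uniformly in $a$. We conclude by Corollary~\ref{cor:gauss}(a), whose proof also applies to $\cS_0$.
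\end{proof}

The hypotheses hold, with suitable parameters, for all the measures of Proposition~\ref{prop:examples}(a). For these, the derivatives that certify an interaction structure under independence still do so under dependence.

\subsection{Inputs subject to convex constraints}
For sharply truncated or nearly collinear inputs we use Theorem~\ref{thm:unif}.

\begin{cor}
For any projections $\pi_1,\dots,\pi_p$ there are finitely many constant coefficient operators $q_i(\partial)$, which annihilate all sums $\sum_jg_j(\pi_jx)$, such that
$$\mathcal E(f)\le\sum_i\E|q_i(\partial)f(X)|^2$$
for every $X$ with a log-concave density whose support has diameter at most $2$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:unif} to generators of $I$. Take for the $q_i$ their products with the monomials of degree at most $m$, multiplied by $C_P^{1/2}$.
\end{proof}

The operators depend only on the structure being tested. The same list of derivatives thus serves for all convex constraints on log-concave inputs in a given bounded range.

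\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The class of modules is invariant under dilation of the variables. So it suffices to prove the statement for $F$ defined and bounded by $1$ on $nB$; a dilation and a larger $n$ then give the lemma. Suppose that this fails for each $n$, for a module $M_n$ and a section $F_n$.

By (F3), we may pass to a subsequence along which $\dim(M_n)_{\le j}$ is independent of $n$ for all $j$. By a diagonal argument, we may also assume that each $(M_n)_{\le j}$ converges in the Grassmannian. Identify polynomials of degree at most $j$ with forms of degree $j$ in $(z_0,z)$. The limits then form a graded submodule $M_\infty$ of $\C[z_0,z]^k$. Let $g_1,\dots,g_p$ be a homogeneous Gr\"obner basis of $M_\infty$, with leading monomials $t_i$ of coefficient $1$, for a lexicographic order in which $z_0$ comes last.

We use a weighted norm, as in Grauert's division theorem \cite{Gr}:
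$$\Big\|\sum c_{j,\alpha,i}\,z_0^jz^\alpha e_i\Big\|=\sum|c_{j,\alpha,i}|\,\theta^\alpha\theta'_i .$$
On a finite set of monomials of equal degree, the order is induced by weights. So we can choose $\theta\in(0,\infty)^d$ and $\theta'\in(0,\infty)^k$ such that $\|g_i-t_i\|<\|t_i\|/2$ for all $i$. Choose homogeneous $g_{i,n}\to g_i$ in the homogenization of $M_n$. For large $n$ they satisfy the same inequality.

Let $v$ be a form of degree $j$. Replace each term $c\,x\,t_i$ of $v$, where $x$ is a monomial, by $c\,x\,(t_i-g_{i,n})$, and set aside the terms that are divisible by no $t_i$. What remains has norm at most $\|v\|/2$. Iterating, we obtain
$$v=\sum_iq_i\,g_{i,n}+r,\qquad\sum_i\|q_it_i\|\le2\|v\| ,$$
where $r$ is a combination of monomials divisible by no $t_i$.

These monomials therefore span the quotient by $(M_n)_{\le j}$. Their number is the codimension of $M_\infty$ in degree $j$, which equals the codimension of $(M_n)_{\le j}$. So they form a basis of the quotient, and $r=0$ whenever $v\in M_n$.

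Set $z_0=1$. For large $n$, the ball $nB$ contains the closed polydisc of polyradius $2\theta$. By (F4), $F_n$ is a uniform limit on this polydisc of polynomials $v\in M_n$. By Cauchy's inequalities, their norms $\|v\|$ are bounded independently of $n$. Divide them as above and apply Montel's theorem to the quotients. We get $F_n=\sum_iq_ig_{i,n}$ on the polydisc of polyradius $\theta$, with holomorphic $q_i$ bounded independently of $n$. For large $n$, the map $G(z)=\sum_iq_i(z)g_{i,n}$ has the required properties. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vanish} for free modules]
An $r$-cover carries a partition of unity $(\psi_i)$ whose first and second derivatives, read in the charts, are bounded in terms of $d$ and $r$. We measure differential forms in the charts as well.

We first solve $\bar\partial$ globally. In case (T), replace $|\cdot|_\zeta$ by $|\cdot|_0$ and use \cite[Theorem 4.4.2]{H2}. Both steps cost a power of $1+|z|^2$ that depends only on $\beta$.

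In case (S), replace $|\cdot|_z^2$ by the equivalent smooth metric $\sum_i\psi_i(z)|\cdot|^2_{\zeta_i}$, built on a cover with $r=1$. In the chart $T_\zeta$, and in a constant frame that is orthonormal at $\zeta$, this metric, its inverse and its first two derivatives are bounded at the origin in terms of $d$ and $\beta$. So its curvature is bounded by a constant $C(d,\beta)$.

If $s\ge2C(d,\beta)$, the metric multiplied by $e^{-\varphi}$ has Nakano curvature at least half the K\"ahler form $i\partial\bar\partial\varphi$. Since $U$ is convex, the $L^2$ theorem for Nakano positive bundles \cite{De} applies, after identifying $(0,q)$-forms with $(d,q)$-forms. Every $\bar\partial$-closed $(0,q)$-form with $q\ge1$ and finite norm is thus $\bar\partial u$, with the squared norm of $u$ at most twice that of the form. The K\"ahler metric is equivalent to the metric of the charts, with constants depending on $d$ and $H$.

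Locally, each $B_I$ is convex, with diameter at most $2$ in a chart. So $\bar\partial$ is also solvable on $B_I$, with a uniform $L^2$ bound.

Now let $c^0=c$. For $0\le j<p$, define $b^j_I=\sum_i\psi_i\,c^j_{iI}$ and $c^{j+1}=\bar\partial b^j$. Then $\delta b^j=c^j$, and $c^j$ is a $(p-j)$-cocycle of closed $(0,j)$-forms, of norm $\lesssim\|c\|$. In particular $c^p$ is a global form, and we solve $\bar\partial u=c^p$.

The cochain $\tilde b^{p-1}=b^{p-1}-u$ is $\bar\partial$-closed and has coboundary $c^{p-1}$. Suppose that $j\ge1$ and that $\tilde b^j$ is closed with coboundary $c^j$. Solve $\bar\partial u^j=\tilde b^j$ on each intersection. Then $\tilde b^{j-1}=b^{j-1}-\delta u^j$ is closed with coboundary $c^{j-1}$. Finally $\tilde b^0$ is holomorphic, $\delta\tilde b^0=c$, and $\|\tilde b^0\|\lesssim\|c\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Let $x\in\Omega$. By (F1), $x=y_{a_0}$ for some $a_0$. The product $\rho W$ is affine invariant, so we may assume that $\Gamma_{a_0}=I$. Put $\Psi(a)=\Lambda(a)-\Lambda(a_0)-(a-a_0)\cdot x$. Then
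$$\rho(x)W(x)=\rho_{a_0}(x)\int_{\cA}e^{-\Psi(a)}\det\Gamma_a\,da ,$$
and $\rho_{a_0}(x)\asymp1$ by (F2). On the ball $|a-a_0|<2$ we have $\Psi\le8\kappa s$ and $\det\Gamma_a\ge4^{-d}$. This gives the lower bound.

For the upper bound, consider $a=a_0+t\theta\in\cA$ with $|\theta|=1$. Put
$$\sigma(t')=|\Gamma_{a_0+t'\theta}^{1/2}\,\theta|,\qquad\ell=\int_0^t\sigma(t')\,dt' ,$$
and use $\sigma$ to measure length along the segment. By \eqref{eq:slow}, a subsegment of length less than $1$ satisfies the hypothesis of \eqref{eq:slow} at its initial point. Subdividing, we get $\det\Gamma_a\le4^{d(\ell+1)}$.

Again by \eqref{eq:slow}, if the length from $t'$ to $t$ is at least $4$, then $(t-t')\sigma(t')\ge2$. Hence
$$\Psi(a)\ge s\int_0^t(t-t')\,\sigma(t')^2\,dt'\ge2s(\ell-4).$$
As $s\ge2d$, it follows that $e^{-\Psi}\det\Gamma_a\lesssim e^{-\Psi/2}$. Moreover $\Psi\ge st^2/8$ for $t<2$, so $\Psi\ge st/4$ for $t\ge2$ by convexity. The integral is therefore bounded.

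Finally let $x\notin\overline\Omega$. Choose $\theta$ with $\theta\cdot x>h:=\sup_{x'\in\Omega}\theta\cdot x'$. For $b\in\cA$, the ray $b+t\theta$, $t\ge0$, lies in $\cA$, and $\Lambda(b+t\theta)=th+o(t)$. Hence $\sup\rho_{b+t\theta}\le e^{o(t)}$, and (F2) gives $\det\Sigma_{b+t\theta}\ge e^{-o(t)}$. The integrand of $W(x)$ thus tends to infinity along each such ray, and $W(x)=\infty$ by Fubini's theorem.
\end{proof}

\end{document}
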